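# Integer sums of many codewords over finite adder channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ users independently draws a codeword from a codebook of integer vectors, and a receiver must recover the integer sum with vanishing error probability. The channel also adds its inputs, but in a finite commutative monoid, for instance modulo 2. How much can arbitrary codes gain over sending the codewords one at a time? For the noiseless modulo-2 channel we prove that the sum rate never exceeds 2 bits per channel use, and that 2 is approached as $K\to\infty$. On the same channel, the count or the majority of $K$ independent uniform bits costs $(1/2+o(1))K$ channel uses per instance. For every fixed finite commutative monoid, the sum rate is bounded in $K$. Moreover, the cost of summing i.i.d. finite-alphabet sources in an abelian group is either bounded or linear in $K$, according to an explicit criterion. For the noiseless modulo-$q$ channel we find the capacity per user to within 11 bits for all $K$ and $q$, and the many-user sum capacity to within a factor $8\log q$. It follows that two channels used together can exceed the sum of their many-user capacities by an arbitrarily large factor.

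## I. Introduction

When a multiple access channel adds its inputs in a finite field, a common linear code delivers the sum of the messages in that field, at a rate per user that does not depend on the number of users [2], [3]. Applications such as averaging, voting and interference cancellation call for the sum over the integers instead.

Zhu and Gastpar [1] determined the typical size of the integer sumset of two nested random linear codes. They used it to give an achievable rate for decoding the integer sum over a two-user channel. On the modulo-$q$ channel, with $q$ prime, this rate is $\log q-D(q)$ per user, where $D(q)$ is the entropy of the carry. Their result concerns one ensemble of codes. It leaves open whether other codes can avoid paying for the carries, and what happens with many users.

Cut-set bounds [3], [4] say little about this. For counting $K$ bits over the modulo-2 channel they require about $\frac12\log K$ channel uses, while time sharing spends $K$. To our knowledge, even the order of growth between these extremes has not been published. Jeon, Wang and Gastpar [5] compute arithmetic sums and histograms through a field large enough to prevent wrap-around, which is not an option when the field is fixed. Limitations of linear encoders are known [6], [7], as is the dependence of sum-networks on the characteristic [8]. For two users, Karamchandani, Niesen and Diggavi [9] show that separation is optimal for most target functions, and Khisti, Hern and Narayanan [10] improve the cut-set bound on an erasure channel.

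In this paper we prove converses that hold for all codes. On the modulo-2 channel, the many-user gain over time sharing is exactly two. To see where this number comes from, let each user hold a string of slightly more than $2\log K$ bits. The strings are then usually distinct, so the modulo-2 sum of their indicator vectors reveals them as an unordered set. This set determines the integer sum, and forgetting the order saves about $\log K$ bits per user. Our converse shows that no code does asymptotically better. We then prove that the gain is bounded on every finite commutative adder, and that on the modulo-$q$ channel the $K$-user form of the rate in [1] is optimal up to an additive constant per user.

Several ingredients are borrowed. Recovering a set from a modulo-2 sum, and saving the cost of its order, are familiar in random access [11], [12]. The converse starts from a submodularity argument of the kind used for entropic sumset inequalities [13], [14], [15]. Playing multiplication by 2 against characteristic 2 appears in the Fano and non-Fano networks [16] and in [17]. Treating a dilate digit by digit follows Bukh [18].

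## II. Integer sums over adder channels

### A. Preliminaries and notations

Logarithms have base 2, $[i:j]=\{i,\ldots,j\}$, and $[x]^+=\max\{x,0\}$. Every random variable takes finitely many values.

Let $(\mathcal G,\oplus)$ be a finite commutative monoid with identity $0$ and at least two elements. The *adder channel* over $\mathcal G$ has output
$$Y=X_1\oplus\cdots\oplus X_K .$$
Examples are the modulo-$q$ channel $\mathbb Z_q$, the OR channel, an adder that saturates at a fixed level, and the collision channel.

For $x\in\mathcal G$, the sequence $x,2x,3x,\ldots$ is eventually periodic. The *period* $b$ of $\mathcal G$ is the least common multiple of these periods. We fix a positive multiple $a$ of $b$ such that
$$(a+b)x=ax\quad\text{for all }x\in\mathcal G. \tag{1}$$
In particular $(2a)x=ax$.

We use three standard facts. If $O_1,\ldots,O_r$ are conditionally independent given $V$, then
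$$I(V;O_1,\ldots,O_r)\le\sum_i I(V;O_i). \tag{2}$$
If $V_1,\ldots,V_r$ are independent, then for any $S$,
$$\sum_i I(V_i;S)\le H(S). \tag{3}$$
If $V,Z$ are independent elements of an abelian group and $\lambda$ is an integer, then
$$I(V;Z+\lambda V)=H(Z+\lambda V)-H(Z). \tag{4}$$
By data processing, (4) does not increase when an independent term is added to $Z$.

**Lemma 1 (Linear compression [2], [19]).** *Let $p$ be prime, let $(A_i,B_i)$ be i.i.d. with $A_i\in\mathbb F_p^d$, and let $\epsilon>0$. There are linear maps $\Phi:\mathbb F_p^{dN}\to\mathbb F_p^r$ with $r\log p\le N(H(A|B)+\epsilon)$ such that $A^N$ can be recovered from $(\Phi A^N,B^N)$ with error probability tending to zero as $N\to\infty$.*

### B. Problem statement and main results

The first definition extends the computation problem of [1] to $K$ users and places no restriction on the codewords.

**Definition 1 (Sum capacity).** A code of length $n$ and rates $R_1,\ldots,R_K$ consists of

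- codebooks $\mathcal C_k\subset\mathbb Z^m$ of size $\lceil2^{nR_k}\rceil$, where $m$ is arbitrary,
- encoders $\mathcal C_k\to\mathcal G^n$,
- a decoder that estimates $T_1+\cdots+T_K$ from the channel output, where the $T_k$ are independent and uniform on $\mathcal C_k$.

The *sum capacity* $C_K(\mathcal G)$ is the supremum of $\sum_kR_k$ over rates for which the error probability can tend to zero as $n\to\infty$.

Random encoders give no advantage, since their randomness can be fixed. Oversized codebooks can be trimmed, since passing to random subsets preserves the expected error probability. An extra user may stay silent, so $C_K(\mathcal G)$ is nondecreasing in $K$. We call its limit $C_\infty(\mathcal G)$. Time sharing achieves $\log|\mathcal G|$.

**Definition 2 (Computation cost).** Suppose instead that user $k$ observes a vector $T_k$ of $m$ independent copies of a source $U$, independently of the other users. The receiver wants a given function of the $K$ source symbols in each of the $m$ positions. The *cost* is the infimum of $\limsup n/m$ over sequences of codes whose block error probability vanishes as $m\to\infty$. If $U$ takes values in an abelian group and the function is the sum, the cost is denoted $L_K(U,\mathcal G)$.

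**Theorem 1 (The modulo-2 channel).** *We have $C_K(\mathbb Z_2)\le2$ for every $K$, and*
$$C_K(\mathbb Z_2)\ge 2-O\!\left(\frac{\log\log K}{\log K}\right).$$
*For every fixed source $U$ in an abelian group, $L_K(U,\mathbb Z_2)\ge\frac K2H(2U)$ and*
$$\lim_{K\to\infty}\frac{L_K(U,\mathbb Z_2)}{K}=\frac12H(2U).$$

*Proof.* See Section III. ∎

For integer sources, or in a group of odd order, $H(2U)=H(U)$. The cost is then asymptotically half that of sending all the sources.

**Theorem 2 (General adder channels).** *For every finite commutative monoid $\mathcal G$ and every $K$,*
$$C_K(\mathcal G)\le c(\mathcal G):=(a+b)(a+b+a|\mathcal G|)\log|\mathcal G|.$$
*For a fixed source $U$ in an abelian group, $L_K(U,\mathcal G)$ is bounded in $K$ if $bU$ is constant, and is $\Theta(K)$ otherwise.*

*Proof.* See Section IV. ∎

**Theorem 3 (The modulo-$q$ channel).** *For all integers $q\ge2$ and $K\ge1$,*
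$$\Big[\tfrac12\log\tfrac{q^2}{K}\Big]^+-0.26\ \le\ \frac{C_K(\mathbb Z_q)}{K}\ \le\ \Big[\tfrac12\log\tfrac{q^2}{K}\Big]^++10. \tag{5}$$
*Furthermore,*
$$q^2/8\le C_\infty(\mathbb Z_q)\le q^2\log q. \tag{6}$$

*Proof.* See Section V. ∎

**Remark 1.** All the converses remain valid if the receiver sees only a noisy version of $Y$. We do not determine the exact capacity for a fixed $K\ge2$, or the exact value of $C_\infty(\mathbb Z_q)$ for $q\ge3$.

### C. Comparison with the modulo sum

The channel $\mathbb Z_q$ delivers the modulo-$q$ sum at sum rate $K\log q$, using linear encoders. For the integer sum the sum rate stays bounded, and two further differences arise.

First, counting uniform bits at a cost below $K$ over $\mathbb Z_2$ requires nonlinear encoders. If the encoders are linear over $\mathbb F_2$ and $n<Km$, some nonzero pattern of bit flips leaves the output unchanged. This pattern changes the count with probability at least $1/2$, so the error probability is at least $1/4$.

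Second, the capacity is far from additive.

**Corollary 1 (Parallel channels).** *As $q\to\infty$,*
$$\frac{C_\infty(\mathbb Z_q\times\mathbb Z_{q+1})}{C_\infty(\mathbb Z_q)+C_\infty(\mathbb Z_{q+1})}\ \ge\ \frac{q^2}{16\log(q+1)}\ \longrightarrow\ \infty .$$

*Proof.* The product is isomorphic to $\mathbb Z_{q(q+1)}$. Apply (6) to the three channels. ∎

### D. Entropy of sumsets

The converses share the following notation. Let $\Gamma$ be an abelian group, and let
$$V_k=(X_k,T_k)\in\mathcal G^n\times\Gamma,\qquad k\in[1:K],$$
be independent. In a code, $X_k$ is the channel input assigned to $T_k$. For $A\subseteq[1:K]$ put
$$S_A=\sum_{k\in A}V_k=(Y_A,W_A).$$
We omit the subscript when $A=[1:K]$, and we set $\eta=H(W|Y)$. For reliable codes, Fano's inequality gives $\eta=o(n)$ under Definition 1 and $\eta=o(m)$ under Definition 2.

**Lemma 2 (Partial sums).** *For every $A$, we have $H(W_A|Y_A)\le\eta$ and $H(S_A)\le n\log|\mathcal G|+\eta$.*

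*Proof.* By independence,
$$H(W_A|Y_A)=H\big(W\,\big|\,Y_A,(V_k)_{k\notin A}\big)\le H(W|Y).$$
The second claim follows from the first. ∎

**Theorem 4 (Entropy of sumsets).** *If $\mathcal G=\mathbb Z_2$, then*
$$\sum_{k=1}^KH(2T_k)\le 2H(Y)+(K+2)H(W|Y).$$

*Proof.* Fix $k$ and let $A=[1:K]\setminus\{k\}$. The forward sum $S_{[1:k]}$ and the backward sum $S_{[k:K]}$ are conditionally independent given $V_k$. Since $X_k\oplus X_k=0$,
$$S_{[1:k]}+S_{[k:K]}=(Y_A,\ W_A+2T_k).$$
Lemma 2 therefore gives $H(2T_k\mid S_{[1:k]},S_{[k:K]})\le\eta$. By (2) and (4),
$$
\begin{aligned}
H(2T_k)&\le I(V_k;S_{[1:k]})+I(V_k;S_{[k:K]})+\eta\\
&=H(S_{[1:k]})-H(S_{[1:k-1]})+H(S_{[k:K]})-H(S_{[k+1:K]})+\eta .
\end{aligned}
$$
Summed over $k$, the right side telescopes to $2H(S)+K\eta$. Finally, $H(S)=H(Y)+\eta$. ∎

**Remark 2.** In the language of [1], a typical sumset is a set that contains $W$ with probability tending to one. Take $X_k=T_k\bmod2$, and suppose that reduction modulo 2 is one-to-one on a typical sumset. Theorem 4 shows that this set has at least $(\prod_k|\mathcal C_k|)^{1/2}$ elements, up to a subexponential factor.

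## III. Proof of Theorem 1

The scheme computes more than the sum. In each position it recovers the *histogram*, that is, the number of users holding each symbol.

**Lemma 3 (Entropy of counts).** *Let $\mathbf P$ have at most $M$ nonnegative integer entries, whose expected total is at most $x>0$. Then*
$$H(\mathbf P)\le\phi(x):=x\log\big(e(1+M/x)\big).$$

*Proof.* An entry of mean $t$ has entropy at most that of the geometric distribution, namely $g(t)=\log(1+t)+t\log(1+1/t)$. The function $g$ is concave and increasing, so $H(\mathbf P)\le Mg(x/M)$. Now use $\log(1+t)\le t\log e$. ∎

**Lemma 4 (Computing the histogram).** *For every fixed source $U$, the histogram can be computed over $\mathbb Z_2$ at cost at most $(\frac12H(U)+o(1))K$. For uniform bits the cost is at most $(\frac12+O(\log\log K/\log K))K$.*

*Proof.* We may assume $H:=H(U)>0$. Cut each source into blocks of $\tau$ symbols. Let $\mathcal A$ be a set of at most $M$ blocks, each of probability at most $\mu/K^2$. The parameters are chosen below.

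A user whose block lies in $\mathcal A$ represents it by the corresponding unit vector in $\mathbb Z^{\mathcal A}$. Any other block is represented by zero. Let $\mathbf P$ be the sum of these $K$ vectors. The total of $\lfloor\mathbf P/2\rfloor$ is at most the number of pairs of users holding the same block of $\mathcal A$, so its expectation is at most $\mu$. Lemma 3 gives
$$H(\mathbf P\bmod2)\le\phi(K),\qquad H(\mathbf P\mid\mathbf P\bmod2)\le\phi(\mu).$$

We code over a long sequence of blocks in three phases. The costs below are per block, up to an arbitrarily small excess.

1. All users apply the same $\mathbb F_2$-linear map from Lemma 1 to their vectors and transmit together. The receiver recovers the sequence $\mathbf P\bmod2$ at cost at most $\phi(K)$.
2. Fix a prime $p>K$. All users apply the same $\mathbb F_p$-linear map from Lemma 1, with $\mathbf P\bmod 2$ as side information, and send the results in turn as bit strings. The receiver adds them in $\mathbb F_p$ and recovers $\mathbf P\bmod p$, which determines $\mathbf P$. The cost is at most $K\phi(\mu)$.
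3. Each user in turn sends a compressed description of its blocks outside $\mathcal A$ and their positions. If $\mathcal U$ is the source alphabet, the cost is at most $K\big(1+\mathbb P\{U^\tau\notin\mathcal A\}\,\tau\log|\mathcal U|\big)$.

The receiver now knows the histogram of the blocks, and hence the histogram in every position.

Fix $0<\delta<H/2$ and put $\tau=\lceil2\log K/(H-2\delta)\rceil$. Let $\mathcal A$ consist of the blocks with probability between $2^{-\tau(H+\delta)}$ and $2^{-\tau(H-\delta)}$. We may take $M=2^{\tau(H+\delta)}$ and $\mu=2^{-\tau\delta}$. As $K\to\infty$, both $\phi(\mu)$ and $\mathbb P\{U^\tau\notin\mathcal A\}$ tend to zero, so the last two phases cost $o(K\tau)$. For the first phase,
$$\frac{\phi(K)}{K\tau}\longrightarrow H+\delta-\frac{H-2\delta}{2}=\frac H2+2\delta .$$
Letting $\delta\to0$ proves the first claim.

For uniform bits, let $\mathcal A$ contain all blocks, and take $\tau=\lceil\log(K^2\log K)\rceil$, $M=2^\tau$ and $\mu=1/\log K$. Then $\phi(\mu)=O(1)$. The total cost is $K(\log K+\log\log K+O(1))$ for $\tau\ge2\log K$ positions. ∎

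*Proof of Theorem 1.* We apply Theorem 4 with $H(Y)\le n$. Under Definition 1, $H(2T_k)\ge nR_k$, which gives $C_K(\mathbb Z_2)\le2$. Under Definition 2, $H(2T_k)=mH(2U)$, which gives $L_K\ge\frac K2H(2U)$.

The lower bound on $C_K(\mathbb Z_2)$ follows from Lemma 4 with $\mathcal C_k=\{0,1\}^m$.

It remains to bound $L_K$ from above. For each value $v$ of $2U$, choose $\psi(v)$ with $2\psi(v)=v$. Lemma 4, applied to the source $2U$, delivers $\sum_k\psi(2U_k)$ at cost $(\frac12H(2U)+o(1))K$. The values of $U-\psi(2U)$ have order at most 2, so they generate a group isomorphic to $\mathbb Z_2^d$, with $d$ independent of $K$. Their sum takes $d$ further channel uses per position. ∎

**Remark 3.** If the outputs of the modulo-2 channel are erased independently with probability $\epsilon$, the many-user sum capacity is exactly $2(1-\epsilon)$. For the converse, apply Theorem 4 to the unerased positions and average over the erasure pattern. For achievability, let all users apply the same capacity-achieving linear erasure code to their channel inputs.

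## IV. Proof of Theorem 2

In a general monoid, adding copies of $X_k$ need not cancel it. We therefore construct a second codeword whose $b$-fold multiple is absorbed by the other users' signals in almost every position.

**Lemma 5 (One user against several groups).** *Let $\{k\},A_1,\ldots,A_a,B_1,\ldots,B_b$ be disjoint sets of users, and put $A=\bigcup_iA_i$. Let $\mathcal J\subseteq[1:n]$ be the random set of positions in which $Y_A\oplus aX_k$ differs from $Y_A$. Then*
$$H(bT_k)\le\sum_{i=1}^aI(V_k;S_{A_i\cup\{k\}})+\sum_{i=1}^bI(V_k;S_{B_i\cup\{k\}})+\mathbb E|\mathcal J|\log|\mathcal G|+\eta .$$

*Proof.* Put $B=\bigcup_iB_i$, and define
$$Q=(V_k,S_{A_1},\ldots,S_{A_a}),\qquad O=(V_k+S_{A_i})_{i\le a}.$$
Both $O$ and $\mathcal J$ are functions of $Q$. Draw $\tilde Q=(\tilde V,\tilde S_1,\ldots,\tilde S_a)$ as a conditionally independent copy of $Q$ given $O$, with $(Q,\tilde Q)$ independent of the users in $B$. Write $\tilde V=(\tilde X,\tilde T)$. This variable has the same distribution as $V_k$. By (2),
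$$I(\tilde V;Q)=I(\tilde V;O)=I(V_k;O)\le\sum_{i=1}^aI(V_k;S_{A_i\cup\{k\}}). \tag{7}$$

We have $V_k+S_{A_i}=\tilde V+\tilde S_i$ for each $i$. Adding these $a$ identities gives
$$Y_A\oplus aX_k=\tilde Y\oplus a\tilde X,$$
where $\tilde Y$ is the first component of $\sum_i\tilde S_i$. Outside $\mathcal J$ the left side equals $Y_A$. Hence (1) implies
$$Y_A\oplus b\tilde X=Y_A\quad\text{outside }\mathcal J. \tag{8}$$

Now let $O'_i=\tilde V+S_{B_i}$ for $i\le b$. From $(Q,O')$ we can form
$$S_A+\sum_{i=1}^bO'_i=\big(Y_A\oplus b\tilde X\oplus Y_B,\ \ W_{A\cup B}+b\tilde T\big).$$
By (8), the first component agrees with $Y_{A\cup B}$ outside $\mathcal J$. The remaining entries of $Y_{A\cup B}$ have conditional entropy at most $\mathbb E|\mathcal J|\log|\mathcal G|$. Once $W_{A\cup B}$ is known, the second component gives $b\tilde T$. Thus Lemma 2 yields
$$H(b\tilde T\mid Q,O')\le\mathbb E|\mathcal J|\log|\mathcal G|+\eta. \tag{9}$$

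The variables $Q,O'_1,\ldots,O'_b$ are conditionally independent given $\tilde V$. Also, $(\tilde V,O'_i)$ is distributed as $(V_k,S_{B_i\cup\{k\}})$. Therefore
$$I(b\tilde T;Q,O')\le I(\tilde V;Q)+\sum_{i=1}^bI(V_k;S_{B_i\cup\{k\}}).$$
Adding (9) and using (7) proves the lemma. ∎

*Proof of Theorem 2.* Put $j=\lfloor(K-1)/(a+b)\rfloor$, so that $j+1\ge K/(a+b)$. We average Lemma 5 over a uniform choice of $k$ and of disjoint sets $A_i,B_i$ of size $j$.

Given the set $A_i\cup\{k\}$, the user $k$ is uniform in it, and the same holds for $B_i\cup\{k\}$. By (3) and Lemma 2, each mutual information has average at most $(n\log|\mathcal G|+\eta)/(j+1)$.

To bound $\mathcal J$, fix a position and all the channel inputs. If at least $a$ users in $A$ send the same symbol $x$ as user $k$, the position is not in $\mathcal J$, because $(2a)x=ax$. At most $a|\mathcal G|$ users in $A\cup\{k\}$ send a symbol that occurs at most $a$ times in this set. So the position lies in $\mathcal J$ with probability at most $a|\mathcal G|/(aj+1)\le a|\mathcal G|/(j+1)$. Altogether,
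$$\sum_kH(bT_k)\le c(\mathcal G)\,n+\big((a+b)^2+K\big)\eta .$$
This gives $C_K(\mathcal G)\le c(\mathcal G)$ and $L_K(U,\mathcal G)\ge KH(bU)/c(\mathcal G)$. Time sharing gives $L_K\le KH(U)/\log|\mathcal G|$. Hence $L_K=\Theta(K)$ when $bU$ is not constant.

Suppose that $bU$ is constant, and let $u_0$ be a value of $U$. The values of $U-u_0$ generate a finite abelian group annihilated by $b$, which embeds in some $\mathbb Z_b^d$. For each $x\in\mathcal G$, the set $\{ax,(a+1)x,\ldots\}$ is a cyclic group whose order is the period of $x$. The product of these groups has exponent $b$, so $\mathcal G^{|\mathcal G|}$ contains a copy of $\mathbb Z_b$. Thus $d|\mathcal G|$ channel uses per position suffice for every $K$. ∎

## V. Proof of Theorem 3

Let $U_1,\ldots,U_K$ be independent and uniform on $[0:q-1]$, and define
$$D_K(q)=H(U_1+\cdots+U_K)-\log q .$$
For $K=2$ this is the threshold $D(q)$ of [1]. The next lemma extends the rate obtained there for this channel to all $K$ and $q$.

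**Lemma 6 (Achievable rate).** *We have*
$$\frac{C_K(\mathbb Z_q)}K\ge\log q-D_K(q)\ge\frac12\log\frac{6q^2}{\pi eK}.$$

*Proof.* Let the $T_k$ be independent and uniform on $[0:q-1]^n$, and transmit them uncoded. The entropy of each entry of $W$, given the corresponding entry of $Y$, is $D_K(q)$. Choose a prime $p>K(q-1)$. Lemma 1 gives a linear map $\Phi:\mathbb F_p^n\to\mathbb F_p^r$ with $p^r\le2^{n(D_K(q)+\epsilon)}$ such that $(\Phi W,Y)$ determines $W$ with vanishing error probability.

Condition on all the values $\Phi T_k$. The $T_k$ are then independent and uniform on their fibres, and $\Phi W$ is known. With probability at least $1-K/n$, every fibre has at least $q^np^{-r}/n$ elements. So for some choice of the values, all fibres are this large and the conditional error probability vanishes. We use these fibres as codebooks.

For the second inequality, an integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. Here $\sigma^2+1/12\le Kq^2/12$. ∎

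The converse needs an estimate for dilates. Let $V_1,\ldots,V_K$ be independent elements of an abelian group. A *$j$-sum* $Z_j$ is formed by choosing a uniformly random set of $j$ users and adding fresh copies of their variables. Different sums are independent, including their sets of users. All entropies involving such sums are conditioned on these sets. Put $h_j=H(Z_j)$ and $h_0=0$.

**Lemma 7 (Entropy of dilates).** *Let $\ell\ge1$ and $s\ge0$ be integers with $4^\ell\le K$, and let $V$ be a $1$-sum. For every integer $|\lambda|\le2^{\ell+s}$,*
$$I(V;Z_{4^\ell}+\lambda V)\le\theta\,(h_{4^\ell}-h_1),\qquad\theta=\frac{s(1+4/\ell)+8}{\ell}.$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 3.* The lower bound in (5) follows from Lemma 6, since $\frac12\log(\pi e/6)<0.26$. For the lower bound in (6), take $K=\lceil q^2/4\rceil\le q^2/3$. Lemma 6 then gives more than $1/2$ bit per user.

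For the upper bound in (6), choose at random a user $k$ and disjoint sets $A_1,\ldots,A_q$ of $\lfloor(K-1)/q\rfloor$ other users. Let $A$ be their union. The sum of the variables $S_{A_i\cup\{k\}}$ is $(Y_A,W_A+qT_k)$. Lemma 2 and (2) give
$$H(T_k)\le\sum_{i=1}^qI(V_k;S_{A_i\cup\{k\}})+\eta .$$
By (3), each mutual information has average at most $\frac qK(n\log q+\eta)$. Hence $\sum_kR_k\le q^2\log q$.

We turn to the upper bound in (5). Since $V_k$ and $T_k$ determine each other, $h_1\ge\frac nK\sum_kR_k$. Lemma 2 gives $h_j\le n\log q+\eta$ for all $j$, which already settles $K<4$. For $K\ge4$, put
$$\beta=\lceil\log q\rceil,\qquad\ell=\min\{\beta,\lfloor\tfrac12\log K\rfloor\},\qquad s=\beta-\ell .$$
Adding $qV$ does not change the first component of $Z_{4^\ell}$, and $qV$ determines $V$. Thus $H(V\mid Z_{4^\ell}+qV)\le\eta$ by Lemma 2. Lemma 7 now gives
$$h_1-\eta\le\theta\,(n\log q+\eta-h_1),\qquad\text{so}\qquad h_1\le\frac{\theta}{1+\theta}\,n\beta+\eta .$$
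We have $1+\theta\le\frac\beta\ell(1+\frac8\ell)$, and therefore $\frac1{1+\theta}\ge\frac{\ell-8}\beta$. Consequently
$$\frac1K\sum_kR_k\le\beta-\ell+8\le\Big[\tfrac12\log\tfrac{q^2}K\Big]^++10 .\qquad∎$$

## VI. Application to symmetric functions

A receiver that wants only one bit about the count, such as the majority, might hope to pay less. The next theorem shows that to first order it cannot, provided the function fails to have period 2 somewhere near the mean.

**Theorem 5 (Symmetric functions).** *Let $U$ be Bernoulli$(\rho)$ with $0<\rho<1$, and let $f_K$ be a function on $[0:K]$. Suppose that $f_K(w_K)\ne f_K(w_K+2)$ for integers $w_K$ with $w_K/K\to\rho$. Then the cost of computing $f_K(U_1+\cdots+U_K)$ over $\mathbb Z_2$ is $(\frac12H(U)+o(1))K$.*

For uniform bits, this covers the majority and the test of divisibility by any fixed integer $d\ge3$.

*Proof.* Achievability follows from Lemma 4. For the converse, fix $K$, write $f=f_K$, and consider a reliable sequence of codes.

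**Partial outputs.** For a set $A$ of users, let $\sigma_{A,i}$ be their number of ones in position $i$. Define the *profile* of $A$ in this position as
$$\big(f(\sigma_{A,i}+u)\big)_{0\le u\le K-|A|},$$
and let $\Pi_A$ collect the profiles in all $m$ positions. We claim that
$$H(\Pi_A|Y_A)=o(m). \tag{10}$$

Given $Y_A$, simulate the sources and encoders of the remaining users $N$ times independently. By Fano's inequality, each of the $N$ resulting vectors of function values has conditional entropy $o(m)$. A simulation reveals entry $u$ of profile $i$ whenever its users have $u$ ones in position $i$. This has probability at least $\pi=\min\{\rho,1-\rho\}^K$. Hence
$$H(\Pi_A|Y_A)\le N\cdot o(m)+m(K+1)(1-\pi)^N\log(K+1).$$
Letting $m\to\infty$ and then $N\to\infty$ proves (10).

**Recovering one user.** Fix $0<\epsilon<1$, and put $r=\lceil\epsilon K\rceil$ and $K'=K-r$. For $k\le K'$, let $A=[1:k-1]$ and $B=[k+1:K']$. The outputs $Y_{A\cup\{k\}}$ and $Y_{B\cup\{k\}}$ add up to $Y_{A\cup B}$. By (10), they determine the profiles of $A\cup\{k\}$, $B\cup\{k\}$ and $A\cup B$, up to entropy $o(m)$.

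Suppose that in some position these three profiles are consistent with both values of the bit of user $k$. Let $(\alpha,\beta)$ be counts for $A$ and $B$ that go with the value 0, and let $(\alpha',\beta')$ go with the value 1. Using the three profiles in turn, we get for $0\le u\le r-1$
$$
\begin{aligned}
f(\alpha+\beta+u)&=f(\alpha'+1+\beta+u)\\
&=f(\alpha'+\beta'+2+u)\\
&=f(\alpha+\beta+2+u).
\end{aligned}
$$
The shifts are within range because $\beta+u\le|B|+r$, $\alpha'+1+u\le|A|+r$ and $u+2\le r+1$. So the profile of $A\cup B$ has period 2.

This is impossible if the true count $\sigma_{A\cup B,i}$ lies in $[w_K-r+1:w_K]$. That count is binomial with mean $\rho(1-\epsilon)K+O(1)$. It falls outside the interval with a probability $\gamma_K$ that tends to zero as $K\to\infty$. Each undetermined bit contributes at most one bit of entropy, so
$$H(T_k\mid Y_{[1:k]},Y_{[k:K']})\le\gamma_Km+o(m).$$

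**Summing over users.** By (2),
$$m\big(H(U)-\gamma_K\big)\le I(T_k;Y_{[1:k]})+I(T_k;Y_{[k:K']})+o(m).$$
The sum over $k\le K'$ telescopes as in Theorem 4, and gives
$$K'm\big(H(U)-\gamma_K\big)\le2n+o(m).$$
Now let $m\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. ∎

## Appendix: Proof of Lemma 7

Put $\Delta_t=h_t-h_{t-1}$. By (4), this is the average of $I(V_k;V_k+S_A)$ over $|A|=t-1$ and $k\notin A$. It is therefore nonnegative and nonincreasing in $t$. For $1\le i\le2\ell$ put $d_i=h_{2^i}-h_{2^{i-1}}$. Then
$$2^i\Delta_{2^i}\le2d_i,\qquad\sum_{i=1}^{2\ell}d_i=h_{4^\ell}-h_1=:E. \tag{11}$$

**Small dilates.** For integers $0\le\nu\le\mu$ with $\mu t\le K$, we claim that
$$H(Z_{\mu t}+\nu Z'_j)-h_{\mu t}\le\mu j\Delta_t. \tag{12}$$

First take $\mu=\nu=1$, and add the terms of $Z'_j$ one at a time. The term $V'_k$ of user $k$ raises the entropy by at most $I(V'_k;V'_k+Z_t)$. Delete from $Z_t$ the term of user $k$ if there is one, and a random term otherwise. This can only increase the mutual information, and it leaves a uniform set of $t-1$ users other than $k$. So each term contributes at most $\Delta_t$ on average.

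In general, split $Z_{\mu t}$ at random into $\mu$ groups of $t$ terms, and add $Z'_j$ to $\nu$ of the group sums. The resulting $\mu$ variables are conditionally independent given $Z'_j$, and their total is $Z_{\mu t}+\nu Z'_j$. Now (12) follows from (2), (4) and the first case.

**Three inequalities.** For integers $0\le u\le\ell$ and $s\ge0$, define
$$F(u,s)=\max\big\{I(V;Z_{4^u}+\lambda V):\ |\lambda|\le2^{u+s}\big\}.$$
We show that
$$F(u,s+1)\le F(u+1,s)+h_{4^{u+1}}-h_{4^u}\qquad(u<\ell), \tag{13}$$
$$F(v,s)\le F(u,s)+4d_{u+v}\qquad(u\le v,\ v\ge1), \tag{14}$$
$$F(u,0)\le2d_u+2d_{2u}\qquad(u\ge1). \tag{15}$$

Inequality (13) follows from (4), because adding independent terms to $Z_{4^u}+\lambda V$ cannot decrease its entropy.

For (14), let $|\lambda|\le2^{v+s}$ and $\mu=2^{v-u}$. Write $\lambda=\nu-\mu\lambda'$ with $0\le\nu<\mu$ and $|\lambda'|\le2^{u+s}$. Put
$$O=Z_{4^v}+\mu Z'_{4^u}+\nu V,\qquad O'=Z'_{4^u}+\lambda'V .$$
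Then $O-\mu O'=Z_{4^v}+\lambda V$ and $H(O,O'|V)=h_{4^v}+h_{4^u}$. Therefore
$$I(V;Z_{4^v}+\lambda V)\le\big(H(O)-h_{4^v}\big)+\big(H(O')-h_{4^u}\big). \tag{16}$$
The second bracket is at most $F(u,s)$. For the first, apply (12) with $t=2^{u+v}$ to $\mu Z'_{4^u}$ and to $\nu V$. By the remark after (4), the two bounds may be added. Each is at most $t\Delta_t\le2d_{u+v}$, which proves (14).

For (15), first let $0\le\lambda\le2^u$. Then (12), with $\mu=t=2^u$ and $j=1$, gives the bound $2d_u$. For negative $\lambda$, use (16) with $v=u$, $O=Z_{4^u}+Z'_{4^u}$ and $O'=Z'_{4^u}+|\lambda|V$. The first bracket is at most $4^u\Delta_{4^u}\le2d_{2u}$, and the second is at most $2d_u$.

**Averaging over scales.** Let $\bar F(s)=\frac1\ell\sum_{u=1}^\ell F(u,s)$. From (15) and (11) we get $\bar F(0)\le4E/\ell$. Averaging (14) gives
$$F(\ell,s)\le\bar F(s)+\frac4\ell\sum_{u=1}^\ell d_{\ell+u},\qquad\bar F(s)\le F(0,s)+\frac4\ell\sum_{u=1}^\ell d_u. \tag{17}$$
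In particular $F(\ell,s)\le F(0,s)+4E/\ell$ for every $s$. Together with (13), this yields
$$\ell\bar F(s+1)\le\sum_{u=0}^{\ell-1}F(u,s+1)+\frac{4E}\ell\le\ell\bar F(s)+E+\frac{4E}\ell .$$
By induction, $\bar F(s)\le\frac E\ell\big(s(1+4/\ell)+4\big)$. The first inequality in (17) now gives $F(\ell,s)\le\theta E$. ∎
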